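# Rank Regressions and the Smoothed Bootstrap: Inference at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subbotin (2008) bounded the error of the bootstrap for the Maximum Rank Correlation estimator (MRC) and the Monotone Rank estimator (MR) by $n^{-1/6+\varepsilon}$. We give a procedure whose error is $n^{-1/2+\varepsilon}$, uniformly over convex sets. It adds a little noise to one continuous regressor in every resample and uses the normal law with the resulting bootstrap variance. The point estimator is unchanged. The associated confidence intervals and Wald tests obey the same bound. Besides identification, we assume a fixed dimension, a smooth conditional density for the perturbed regressor, and moments of all orders for the other regressors and the scores. If the Fisher information for scale is finite, the exponent $1/2$ is minimax optimal. We also prove that, for the ordinary bootstrap, the exponent $1/6$ cannot be raised and the variance estimator has an error of exact order $n^{-1/4}$.

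JEL Classifications: C12, C14, C15

Keywords: Rank Estimators, Smoothed Bootstrap, U-Processes, Cube Root Asymptotics

## 1 Introduction

Suppose that an outcome $Y$ depends monotonically on an index $V+\theta_0\cdot X$, where $X\in\mathbb R^d$ and the coefficient of the continuous regressor $V$ is normalized to one. The MRC estimator of Han (1987) maximizes

$$\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}\,\mathbf 1\{V_i+\theta\cdot X_i>V_j+\theta\cdot X_j\}.\tag{1}$$

The MR estimator of Cavanagh and Sherman (1998) replaces the first indicator by an increasing function of $Y_i$ or by its rank. Both estimators are asymptotically normal (Sherman (1993), Cavanagh and Sherman (1998)). Their asymptotic variance $\Gamma$ involves derivatives of unknown functions, which makes resampling attractive.

Subbotin (2008) proved that the bootstrap of Efron (1979) is consistent for these estimators. Let $F_n$ be the law of $n^{1/2}(\theta_n-\theta_0)$ and $\hat F_n$ its bootstrap estimate. When all moments are finite, his Theorem 4 gives

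$$\sup_{C\text{ convex}}|\hat F_n(C)-F_n(C)|=O_p(n^{-1/6+\varepsilon}).\tag{2}$$

He also proved consistency of the bootstrap variance, without a rate. He obtained bounds near $n^{-1/2}$ for pairwise-difference estimators, but those require a strictly increasing link and so exclude binary and censored outcomes.

This paper shows that a rate near $n^{-1/2}$ is available for MRC and MR themselves. In each resample, add independent noise of size $b$ to $V$, with $b$ between $n^{-1/3}$ and $n^{-1/4}$, and compute the variance of the resampled estimator. Under the moment and smoothness conditions of Section 2, the errors are as follows.

| Approximation to $F_n$ | Error over convex sets |
|---|---|
| Ordinary bootstrap distribution | at least of order $n^{-1/6}$ |
| Normal law, ordinary bootstrap variance | exactly of order $n^{-1/4}$ |
| Normal law, smoothed bootstrap variance | $O_p(n^{-1/2+\varepsilon})$ |

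Only one coordinate is smoothed, and the number of derivatives required does not depend on $d$.

The three rates have a common source. The criterion is a smooth parabola plus a rough degenerate U-process, which moves $n^{1/2}\theta_n$ by a nearly centered amount of order $n^{-1/6}$. The ordinary bootstrap inherits the realized displacement when it recenters at $\theta_n$. Its variance avoids recentering, but still reads the realized roughness as curvature. Perturbing $V$ erases that roughness and generates a fresh copy of the correct size. The smoothed bootstrap therefore reproduces an $n^{-1/3}$ term in the finite-sample variance, and it is more accurate than the normal approximation with the true $\Gamma$.

The closest precedent concerns sample quantiles. There, Hall and Martin (1988) found the rate $n^{-1/4}$ for the bootstrap variance, and Hall, DiCiccio and Romano (1989) improved it to $n^{-1/2+\varepsilon}$ by smoothing. De Angelis, Hall and Young (1993) studied smoothed resampling in $L^1$ regression. The criteria in those problems are convex, unlike (1). Our displacement has a limit of the type described by Kim and Pollard (1990). For the maximum score estimator, where such a limit is the leading term, Patra, Seijo and Sen (2018) proved consistency of a smoothed bootstrap.

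Later work on rank estimators includes a smoothed estimator with a consistent variance estimate (Zhang, Jin, Shao and Ying (2018)), Bahadur-type bounds in growing dimension (Fan, Han, Li and Zhou (2020)), and first-order bootstrap theory for maximizers of U-processes (Han (2022)). We know of no earlier estimator of $F_n$ shown to attain a rate near $n^{-1/2}$.

Section 2 states the results, Section 3 works out an example, and Section 4 concludes. All proofs are in the Appendix.

## 2 Bootstrap Theory of Rank Estimators

### 2.1 The Class of Estimators

The observations $Z_i=(W_i,V_i)$ are i.i.d. with law $P$, and $W_i$ contains $X_i$ and the outcome. Write $I_\theta(z)=v+\theta\cdot x$. For fixed $m\ge2$, let $h_\theta$ be the average, over permutations of its arguments, of

$$a(w_1,\dots,w_m)\,\mathbf 1\{I_\theta(z_1)>I_\theta(z_2)\}.\tag{3}$$

MRC has $a=\mathbf 1\{y_1>y_2\}$. For MR, either $a$ is a function of $y_1$, or $m=3$ and $a=\mathbf 1\{y_1>y_3\}$.

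Let $U_n^{(k)}$ denote the average over $k$-tuples of distinct indices, and put $G_n(\theta)=U_n^{(m)}h_\theta$. The estimator is any measurable $\theta_n\in\Theta\subset\mathbb R^d$ such that

$$G_n(\theta_n)\ge\sup_\Theta G_n-c_0n^{-2},\tag{4}$$

where $c_0\ge0$ is fixed. Ties may be broken arbitrarily.

The symbol $P^k$ denotes integration over $k$ arguments. Define

$$\mu(\theta)=P^mh_\theta,\quad\tau_\theta=P^{m-1}h_\theta,\quad A=-\partial^2\mu(\theta_0),\quad\Gamma=m^2A^{-1}\mathrm{Var}(\partial\tau_{\theta_0})A^{-1}.$$

**Assumption 1** *$\Theta$ is compact. The point $\theta_0$ is interior to $\Theta$ and is the only maximizer of $\mu$ there. The matrices $A$ and $\Gamma$ are positive definite.*

**Assumption 2** *$|a(w_1,\dots,w_m)|\le\sum_j\bar a(w_j)$, where $\bar a(W)+\|X\|$ has moments of all orders.*

**Assumption 3** *Given $W=w$, $V$ has a density $\phi(v|w)$. This density and its first three derivatives in $v$ are bounded uniformly in $(v,w)$.*

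**Assumption 4** *$\sqrt{\phi(\cdot|w)}$ has two weak derivatives in $L^2(\mathbb R)$, with norms bounded uniformly in $w$.*

Assumptions 2 and 3 make the first three derivatives of $\mu$ bounded. Assumption 3 is the primitive density condition in Subbotin (2008). Assumption 2 asks for more moments than he needs, and Assumption 4 is an additional condition of Fisher information type. The regressors $X$ may be discrete.

The second-order behavior of $\theta_n$ is governed by a Gaussian field. Put

$$\tilde a(w_1,w_2)=E[a(w_1,w_2,W_3,\dots,W_m)-a(w_2,w_1,W_3,\dots,W_m)].$$

Let $p(\cdot|W_1,W_2)$ be the conditional density of $I_{\theta_0}(Z_1)-I_{\theta_0}(Z_2)$, and set

$$N(u)=\tfrac12E\big[\tilde a(W_1,W_2)^2\,|u\cdot(X_1-X_2)|\,p(0|W_1,W_2)\big].\tag{5}$$

Let $B$ be the continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $E(B(u)-B(u'))^2=N(u-u')$. Define

$$R_\infty=\arg\max_u\{B(u)-\tfrac12u^\top Au\},\qquad\Sigma=ER_\infty R_\infty^\top,\qquad\Gamma_n=\Gamma+n^{-1/3}\Sigma.\tag{6}$$

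Section 5.3.1 shows that $R_\infty$ is almost surely unique and nonzero, and has all moments.

We write $\Phi_\Gamma$ for the law $N(0,\Gamma)$. The distance between two laws is $\rho(F,F')=\sup_C|F(C)-F'(C)|$, where $C$ runs over convex Borel sets.

### 2.2 Rates of Convergence: The Smoothed Bootstrap

Draw $(\hat W_i,\hat V_i)$, $i\le n$, with replacement from the data, and put

$$Z_i^*=(\hat W_i,\ \hat V_i+be_i),$$

where the $e_i$ are i.i.d. and independent of everything else.

**Assumption 5** *The $e_i$ have a symmetric, smooth, compactly supported density $\chi$. The bandwidth $b=b_n$ is nonrandom, and $c^{-1}n^{-1/3}\le b\le cn^{-1/4}$ for some $c>0$.*

Let $\theta_n^*$ be the estimator (4) computed from $Z_1^*,\dots,Z_n^*$. Let $\Gamma_n^*$ be the variance of $n^{1/2}\theta_n^*$ given the data.

**Theorem 1** *Let Assumptions 1–5 hold, and let $\varepsilon>0$.*

*(a) The finite-sample variance and its estimator satisfy*

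$$\mathrm{Var}(n^{1/2}\theta_n)=\Gamma_n+O(n^{-1/2+\varepsilon}),\qquad\Gamma_n^*=\Gamma_n+O_p(n^{-1/2+\varepsilon}).\tag{7}$$

*(b) The sampling distribution satisfies*

$$\rho(F_n,\Phi_{\Gamma_n^*})=O_p(n^{-1/2+\varepsilon}).\tag{8}$$

*(c) For every fixed matrix $J$ of full row rank, the $\rho$-distance between the law of $(J\Gamma_n^*J^\top)^{-1/2}n^{1/2}J(\theta_n-\theta_0)$ and the standard normal law is $O(n^{-1/2+\varepsilon})$.*

In (c) the statistic may be defined arbitrarily when $\Gamma_n^*$ is singular. Part (c) bounds the coverage error of one-sided intervals, two-sided intervals and Wald ellipsoids. The user never has to compute $A$, $N$ or $\Sigma$.

### 2.3 Rates of Convergence: Lower Bounds

Let $\hat\theta_n$ be the estimator computed from an ordinary resample, for which $b=0$. Let $\hat F_n$ and $\hat\Gamma_n$ be the conditional law and variance of $n^{1/2}(\hat\theta_n-\theta_n)$. The next theorem shows that neither attains the rate (8) in any model covered by our assumptions.

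**Theorem 2** *Let Assumptions 1–4 hold.*

*(a) The exponent in (2) cannot be improved:*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\{\rho(\hat F_n,F_n)\le\eta n^{-1/6}\}=0.\tag{9}$$

*The same is true with $\Phi_\Gamma$ in place of $F_n$.*

*(b) Put $M(x)=A^{-1}(\Gamma^{-1}xx^\top-I)+(xx^\top\Gamma^{-1}-I)A^{-1}$. Then*

$$n^{1/4}(\hat\Gamma_n-\Gamma)\to^d\int M(x)B(x)\,\Phi_\Gamma(dx).\tag{10}$$

*The limit is a centered Gaussian matrix that is almost surely nonzero. Both $n^{1/4}\rho(\Phi_{\hat\Gamma_n},F_n)$ and its reciprocal are $O_p(1)$.*

No method can improve the exponent in (8) uniformly, even if $P$ is known up to the scale of $V$. Let $P_\varsigma$ be the law of $(W,\varsigma V)$, and let $F_{n,\varsigma}$ be the law of $n^{1/2}(\theta_n-\varsigma\theta_0)$ under $P_\varsigma$.

**Theorem 3** *Let Assumptions 1–4 hold, and suppose that $E\int v^2(\partial_v\sqrt{\phi(v|W)})^2dv<\infty$. For every sufficiently small $\delta>0$ there is $c>0$ such that, for all large $n$ and every estimator $\tilde F$ of the sampling distribution,*

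$$\sup_{1\le\varsigma\le1+\delta}P_\varsigma\{\rho(\tilde F,F_{n,\varsigma})\ge cn^{-1/2}\}\ge\tfrac14.$$

*Under Assumption 5, the bound (8) holds uniformly over the same family.*

## 3 An Example

Consider MRC in one of the binary choice designs of Subbotin (2008):

$$Y=\mathbf 1\{V+X+\sigma\epsilon>0\},$$

where $V,X,\epsilon$ are independent standard normal variables. The second derivative of $\log\phi(\cdot|w)$ lies in $[-1-\sigma^{-2},-1]$, and the third is bounded. If $v_0$ is the conditional mode, then $\phi\le ce^{-(v-v_0)^2/2}$ and $|\partial_v\log\phi|\le c|v-v_0|$. This verifies Assumptions 3 and 4.

Let $g$ be the $N(0,2)$ density of the index, and let $q(t)=P\{\sigma\epsilon<t\}$. Since $q$ is strictly increasing, $\theta_0=1$ is the only maximizer of $\mu$. Conditioning on the index gives

$$A=\tfrac12\int q'g^2,\qquad\Gamma=\frac1{2A^2}\int q(1-q)g^3,\qquad N(1)=\sqrt{2/\pi}\int q(1-q)g^2.$$

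By Brownian scaling, $\Sigma$ is $(4N(1)/A^2)^{2/3}$ times the variance of Chernoff's distribution. That variance is about $0.2636$ (Groeneboom and Wellner (2001)).

As $\sigma\to0$, we have $\Gamma\sim4\sigma$ and $4N(1)/A^2\sim64\sqrt2\,\sigma$. For small $\sigma$, the ratio $n^{-1/3}\Sigma/\Gamma$ is therefore close to $1.33(n\sigma)^{-1/3}$. At $n=1000$ and $\sigma=0.1$ this is about $0.29$. The figure comes from the asymptotic formula, not from a simulation, but it suggests that the second term of $\Gamma_n$ matters at realistic sample sizes.

## 4 Conclusion

Under Assumptions 1–5, inference with MRC and MR can be made accurate to order $n^{-1/2+\varepsilon}$ by perturbing a single regressor in the resamples. The cost is a bandwidth, which may be chosen within a range of orders. Theorem 2 shows that neither of the two standard uses of the ordinary bootstrap reaches this accuracy.

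Our results use the index form (3), so they do not cover every U-process in Subbotin's framework. The bound (8) concerns the normal law with the smoothed bootstrap variance. We do not prove it for the percentiles of the smoothed bootstrap, and we leave open whether the factor $n^\varepsilon$ can be removed.

## References

Bhattacharya, R. N., and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 672–688.

Cavanagh, C., and Sherman, R. P. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84, 351–381.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2061–2076.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

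De Angelis, D., Hall, P., and Young, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *J. Amer. Statist. Assoc.* 88, 1310–1316.

De la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20, 1877–1892.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* 214, 379–412.

Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38. Birkhäuser.

Groeneboom, P., and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10, 388–400.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14, 323–330.

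Hall, P., DiCiccio, T. J., and Romano, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* 17, 692–704.

Hall, P., and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Hall, P., and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* 80, 261–268.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

Han, Q. (2022). Multiplier U-processes: sharp bounds and applications. *Bernoulli* 28. arXiv:2102.05764.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Patra, R. K., Seijo, E., and Sen, B. (2018). A consistent bootstrap procedure for the maximum score estimator. *J. Econometrics* 205. arXiv:1105.1976.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61, 123–137.

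Subbotin, V. (2008). Asymptotic and bootstrap properties of rank regressions. Working paper, Northwestern University, version of March 20.

Zhang, J., Jin, Z., Shao, Y., and Ying, Z. (2018). Statistical inference on transformation models: a self-induced smoothing approach. *J. Nonparametr. Stat.* 30. arXiv:1302.6651.

## 5 Appendix

Section 5.1 derives an expansion that is uniform over a class of laws containing both the population and the smoothed empirical distribution. Section 5.2 deduces the theorems. Two lemmas are proved afterwards: Lemma 9, on the rough part of the criterion, in Section 5.3, and Lemma 6, on membership in the class, in Section 5.4.

Replacing $(v,x)$ in the index by $(v+\theta_0\cdot x,A^{-1/2}x)$, we may assume that $\theta_0=0$ and $A=I$. Throughout, $n$ is large, $c$ denotes a varying constant, and

$$r=n^{1/6}.$$

### 5.1 Main Tools of Proof

#### 5.1.1 Conventions and Known Inequalities

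We use a moment version of the stochastic domination notation of random matrix theory. Write $\xi\prec\alpha$, or $\xi=O_\prec(\alpha)$, if

$$\|\xi\|_{L^p}\le c_{p,\varepsilon}n^\varepsilon\alpha\quad\text{for all }p<\infty\text{ and }\varepsilon>0.$$

Such bounds can be added and multiplied. If they hold uniformly over at most $n^c$ indices $j$, then $\max_j|\xi_j|/\alpha_j\prec1$. All bounds on lattices below are meant in this simultaneous sense.

A nonrandom sequence $\lambda\ge\log n$ is *slow* if $\lambda\prec1$. A quantity, or the probability of an event, is *negligible* if it is $O(n^{-k})$ for every $k$. If $\xi\prec\alpha$, Markov's inequality and a diagonal argument give a slow $\lambda$ with $|\xi|\le\lambda\alpha$ outside a negligible event. All our variables are $O_\prec(n^c)$, so negligible events can be ignored in expectations.

A *test function* is a smooth function that grows at most polynomially, together with each of its derivatives. The symbol $\omega$ denotes a fixed smooth symmetric density supported in the unit ball.

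The following lemma is Proposition 2.4 of Giné, Latała and Zinn (2000), combined with the decoupling inequality of de la Peña (1992).

**Lemma 4** *Let the $Z_i$ be i.i.d. with law $Q$. Let $f$ be a bounded function of $k$ arguments whose $Q$-integral over any one argument vanishes. For constants $|\nu_{\mathbf i}|\le1$ and $p>2$,*

$$\Big\|\sum_{i_1,\dots,i_k\le n\text{ distinct}}\nu_{\mathbf i}f(Z_{i_1},\dots,Z_{i_k})\Big\|_{L^p}\le c_{k,p}\sum_{j=0}^kn^{j/2}\sup(Q^jf^2)^{1/2}.$$

*The supremum is over the choice of the $j$ integrated arguments and the values of the others.*

We apply it to the Hoeffding projections $\pi_kh=(\delta_{z_1}-Q)\cdots(\delta_{z_k}-Q)Q^{m-k}h$.

We also need two classical facts. First, let $S=n^{-1/2}\sum\gamma(Z_i)$, where $Q\gamma=0$ and $\sup\|\gamma\|\prec1$, and let $\Omega=\mathrm{Var}(S)$. Lindeberg's replacement argument gives, for test functions $g$,

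$$Eg(S)=\int g\,d\Phi_\Omega+O_\prec(n^{-1/2}).\tag{11}$$

The error involves only the third derivatives of $g$. Second, for every convex set $C$ (Bhattacharya and Ranga Rao (1976), Corollary 3.2),

$$\Phi_I\{x:\mathrm{dist}(x,\partial C)\le\eta\}\le c\eta.\tag{12}$$

#### 5.1.2 Regular Laws and Local Approximation

For a law $Q$, put

$$\mu_Q(\theta)=Q^mh_\theta,\quad\tau_{Q,\theta}=Q^{m-1}h_\theta,\quad\gamma=m(\partial\tau_{Q,0}-\partial\mu_Q(0)),\quad\Omega=Q\gamma\gamma^\top.$$

Fix a closed ball $\mathbb B$ whose interior contains $\Theta$.

**Definition 5** *Given a slow $\lambda$, a law $Q=Q_n$ is regular if the following hold for $\theta,\theta'\in\mathbb B$ and for $z$ in a set carrying $Q$.*

*(R1) $\bar a(w)+\|x\|\le\lambda$, and $I_\theta(Z)$ has a density bounded by $\lambda$.*

*(R2) The first two $\theta$-derivatives of $\tau_{Q,\theta}(z)$ are continuous and bounded by $\lambda$.*

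*(R3) $\|\partial^k(\mu_Q-\mu)(\theta)\|\le\lambda n^{-1/2}$ for $k=1,2$, and $\|\Omega-\Gamma\|\le\lambda n^{-1/2}$.*

*(R4) The quantity $\frac12m^2(m-1)^2Q^2[(Q^{m-2}(h_\theta-h_{\theta'}))^2]$ differs from $N(\theta-\theta')$ by at most $\lambda\|\theta-\theta'\|(n^{-1/2}+\|\theta\|+\|\theta'\|)$.*

Suprema over $z$ will refer to the carrying set.

Choose a slow $\lambda_0$ for which $P\{\bar a(W)+\|X\|>\lambda_0\}$ is negligible. Let $P^\circ$ be $P$ conditioned on the complementary event. This does not change $\phi$, and it changes the law of the sample negligibly. By Assumption 2 and the Cauchy–Schwarz inequality, it also changes $\mu$, its derivatives, $\mathrm{Var}(\partial\tau_0)$ and $N$ negligibly. We may therefore assume that the original data come from $P^\circ$. Let $P_n^*$ be the conditional law of $Z_1^*$.

**Lemma 6** *For some slow $\lambda$, the law $P^\circ$ is regular. Under Assumption 5, $P_n^*$ is also regular outside a negligible event.*

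Now let $Z_1,\dots,Z_n$ be i.i.d. from any regular $Q$. Our bounds are uniform in $Q$ and in the rule used to select $\theta_n$. Fix $\theta_Q$ within $1/n$ of $\partial\mu_Q(0)$, taking $\theta_Q=0$ for $P^\circ$. Thus $\theta_Q\prec n^{-1/2}$. Define

$$T=n^{1/2}(\theta_n-\theta_Q),\qquad S=n^{-1/2}\sum_i\gamma(Z_i),\qquad R=r(T-S).$$

Put $\delta=\|\theta-\theta'\|$ and $\kappa=\pi_2(h_\theta-h_{\theta'})$. The indicator in (3) can differ at $\theta$ and $\theta'$ only if $|I_\theta(z_1)-I_\theta(z_2)|\le2\lambda\delta$. Hence (R1) gives

$$\sup_zQ^{m-1}|h_\theta-h_{\theta'}|\prec\delta,\qquad\sup_zQ|\kappa(z,\cdot)|\prec\delta,\qquad\sup|\kappa|\prec1.\tag{13}$$

By Lemma 4,

$$U_n^{(k)}\pi_k(h_\theta-h_{\theta'})\prec\begin{cases}n^{-1/2}\delta,&k=1,\\ n^{-1}\delta^{1/2}+n^{-2},&k=2,\\ n^{-3/2}\delta^{1/2}+n^{-2},&k\ge3.\end{cases}\tag{14}$$

Consider the lattice $\theta_Q+n^{-5/2}\mathbb Z^d$. At its points $\theta\in\mathbb B$, the number of pairs $i\ne j$ with $|I_\theta(Z_i)-I_\theta(Z_j)|\le c\lambda n^{-5/2}$ is $O_\prec(1)$. This follows from (R1), the Hoeffding decomposition and Lemma 4. Rounding to the lattice therefore changes $G_n$ by $O_\prec(n^{-2})$, uniformly on $\Theta$. Together with (14) and (R3), this gives, uniformly,

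$$G_n(\theta)-G_n(\theta_Q)=\mu(\theta)-\mu(\theta_Q)+O_\prec(n^{-1/2}\|\theta-\theta_Q\|+n^{-1}).$$

Assumption 1 implies $\mu(\theta)\le\mu(0)-\|\theta\|^2/c$ on $\Theta$. Hence all solutions of (4) are simultaneously $O_\prec(n^{-1/2})$, and $T\prec1$.

Take a slow $\Lambda$ with $\|S\|+\|T\|\le\Lambda/4$ outside a negligible event. Let $\mathcal T=\{t\in n^{-2}\mathbb Z^d:\|t\|\le\Lambda\}$, and let $[t]$ be a point of $\mathcal T$ nearest to $t$. For $t\in\mathcal T$, define

$$\bar h_t=h_{\theta_Q+n^{-1/2}t}-h_{\theta_Q},\qquad L(t)=nU_n^{(m)}\bar h_t=\sum_{k=0}^mL_k(t),\qquad L_k=n\tbinom mkU_n^{(k)}\pi_k\bar h_t.$$

On the finer scale $u=rt$, put $\mathcal U=r\mathcal T$ and

$$D(u)=r^2L_2(u/r),\qquad\psi(y)=\max_{u\in\mathcal U}\{D(u)-\tfrac12\|u-y\|^2\}.\tag{15}$$

The function $\psi(y)+\|y\|^2/2$ is convex. For almost every $y$, the maximizer in (15) is unique and equals $y+\nabla\psi(y)$.

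**Lemma 7** *(a) $\max L-L([T])\prec n^{-1}$, and $D(u)-D(u')\prec(1+\|u-u'\|)^{1/2}$.*

*(b) $L(t)=t\cdot S-\frac12\|t\|^2+L_2(t)+\zeta(t)$, where $\zeta(0)=0$ and*

$$\zeta(t)-\zeta(t')\prec n^{-1/2}(\|t-t'\|+n^{-1/4}).$$

*(c) Uniformly over $\|y\|\le r\Lambda$, every maximizer in (15) is within $O_\prec(1)$ of $y$. On this ball, $\psi\prec r^{1/2}$ and the Lipschitz constant of $\psi$ is $O_\prec(1)$.*

*(d) $R\prec1$, the point $r[T]$ attains $\psi(rS)$ up to $O_\prec(r^{-2})$, and*

$$\max L=\tfrac12\|S\|^2+r^{-2}\psi(rS)+O_\prec(r^{-3}).$$

**Proof.** Part (a) follows from (4), the rounding bound and (14).

For (b), the gradient of $L_0+L_1$ at $t$, with $\theta=\theta_Q+n^{-1/2}t$, is

$$n^{1/2}\partial\mu_Q(\theta)+mn^{-1/2}\sum_i\big(\partial\tau_{Q,\theta}(Z_i)-\partial\mu_Q(\theta)\big).$$

The first term is $-t+O_\prec(n^{-1/2})$, by (R3), the choice of $\theta_Q$ and the boundedness of $\partial^3\mu$. The second is $S+O_\prec(n^{-1/2})$ on the lattice, by (R2) and Lemma 4, and between lattice points, by (R2). Finally, (14) gives $L_k\prec n^{-3/4}$ for $k\ge3$.

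For (c), suppose that $u$ attains $\psi(y)$ up to $O_\prec(1)$. Comparing $u$ with the lattice point nearest to $y$ gives $\|u-y\|^2\le O_\prec(1)(1+\|u-y\|)^{1/2}$. Thus $u-y\prec1$, and (c) follows.

Since $r^2\zeta\prec r^{-1}$, the same argument applies to $u=r[T]$ and $y=rS$. Between this point and an exact maximizer, $r^2\zeta$ changes by $O_\prec(r^{-2})$. These facts give (d). ■

#### 5.1.3 Adding One Observation

The derivative of $\max L$ with respect to a linear drift is the maximizer. The next lemma turns this observation into an integration by parts formula of Stein's type, using a leave-one-out argument. We state it without regularity so that it also applies to the empirical law $P_n$.

**Lemma 8** *Let $Q$ be any law. Let $\gamma$ have $Q$-mean zero and variance $\Omega$, with $\Omega^{-1}$ bounded. Let $\bar h_t$ be symmetric kernels indexed by at most $n^c$ points $t\prec1$, and define $L$ and $S$ as above. Suppose that*

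$$\begin{gathered}\sup|\bar h_t|+\sup\|\gamma\|\prec1,\qquad\sup_zQ^{m-1}|\bar h_t|\prec n^{-1/2},\\ Q^m\bar h_t\prec n^{-1},\qquad mQ^m[\gamma(z_1)\bar h_t]-n^{-1/2}\Omega t\prec n^{-1}.\end{gathered}\tag{16}$$

*Let the statistic $t_n$ satisfy $E(\max L-L(t_n))\prec n^{-1}$. For a test function $g$, put $g^\sharp(x)=\Omega^{-1}xg(x)-\nabla g(x)$. Then, for every nonrandom $t_0\prec1$,*

$$E[g(S)(t_n-S-t_0)]=E\big[g^\sharp(S)(\max L-\tfrac12\|S+t_0\|^2)\big]+O_\prec(n^{-1/2}).\tag{17}$$

**Proof.** Write $L_k=\nu_k\sum_{|\mathcal I|=k}\pi_k\bar h_t(Z_{\mathcal I})$, where $\mathcal I\subset\{1,\dots,n\}$ and $\nu_k=n\binom mk/\binom nk$. Draw one more observation $Z_0$, and put

$$l_k(t)=\nu_k\sum_{|\mathcal I|=k-1}\pi_k\bar h_t(Z_0,Z_{\mathcal I}),\qquad l=\sum_{k=1}^ml_k,\qquad L^+=L+l.$$

The function $L^+$ is symmetric in $Z_0,\dots,Z_n$. By Lemma 4 and (16), $L_k\prec1$ and $l_k\prec n^{-1/2}$, with $l_k\prec n^{-1}$ for $k\ge3$.

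Let $E_0$ integrate over $Z_0$, and put $\ell=\Omega^{-1}\gamma$. The vector $E_0[\ell(Z_0)l_2(t)]$ is $\nu_2$ times a sum of $n$ independent centered terms of size $O_\prec(n^{-1/2})$, so it is $O_\prec(n^{-1})$. With the last condition in (16), we obtain

$$E_0l(t)=0,\qquad E_0[\ell(Z_0)l(t)]=n^{-1/2}t+O_\prec(n^{-1}).\tag{18}$$

Form $L$ from each of the $n+1$ subsamples that omit one observation. The average of these functions is

$$L^+-\sum_{k\geq1}\frac k{n+1}(L_k+l_k)=L^++O_\prec(n^{-1}).$$

The maximum of an average is at most the average of the maxima. Hence $E\max L^+\le E\max L+O_\prec(n^{-1})$. The gap

$$\Delta_0=\max L^+-L(t_n)-l(t_n)$$

is nonnegative, and therefore $E|\Delta_0|=E\Delta_0\prec n^{-1}$. Multiply its definition by $n^{1/2}g(S)\ell(Z_0)$ and use (18):

$$n^{1/2}E[g(S)\ell(Z_0)\max L^+]=E[g(S)t_n]+O_\prec(n^{-1/2}).$$

Now expand $g(S)$ around $S^+=S+n^{-1/2}\gamma(Z_0)$. Up to $O_\prec(n^{-1/2})$, the left side becomes

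$$E\big[\{n^{1/2}\ell(Z_0)g(S^+)-\ell(Z_0)\gamma(Z_0)^\top\nabla g(S^+)\}\max L^+\big].$$

By symmetry, $n^{1/2}\ell(Z_0)$ and $\ell(Z_0)\gamma(Z_0)^\top$ can be replaced by their averages over all $n+1$ observations. These averages are $\frac n{n+1}\Omega^{-1}S^+$ and $I+O_\prec(n^{-1/2})$. Returning from $(S^+,L^+)$ to $(S,L)$ gives

$$E[g(S)t_n]=E[g^\sharp(S)\max L]+O_\prec(n^{-1/2}).$$

Finally, (11) and Gaussian integration by parts give

$$E[g(S)(S+t_0)]=\tfrac12E[g^\sharp(S)\|S+t_0\|^2]+O_\prec(n^{-1/2}).$$

Subtracting proves (17). ■

#### 5.1.4 A Uniform Expansion

The next lemma says that the local behavior of the rough process is nearly independent of $S$. Put $\psi_\infty=E\max_u\{B(u)-\|u\|^2/2\}$.

**Lemma 9** *For regular $Q$, we have $R\to^dR_\infty$. For every test function $g$,*

$$E[g(S)\psi(rS)]=\psi_\infty\int g\,d\Phi_\Omega+O_\prec(r^{-1}),\qquad E[g(S)RR^\top]=\Sigma\int g\,d\Phi_\Omega+O_\prec(r^{-1}).$$

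**Theorem 10** *Uniformly over regular $Q$ and selection rules, every test function $f$ satisfies*

$$Ef(T)=\int f\,d\Phi_{\Gamma_n}+O_\prec(n^{-1/2}).\tag{19}$$

*The bound is uniform over functions whose derivatives of orders zero to five are dominated by a fixed polynomial.*

**Proof.** Conditions (16) follow from (13), (R2) and (R3). Apply Lemma 8 with $t_n=[T]$ and $t_0=0$, then Lemma 7(d), and then Lemma 9. Since $\int g^\sharp d\Phi_\Omega=0$,

$$E[g(S)(T-S)]=r^{-2}E[g^\sharp(S)\psi(rS)]+O_\prec(r^{-3})=O_\prec(r^{-3}).$$

Expand $f(S+R/r)$ to second order. The linear term has just been bounded, and the remainder is $O_\prec(r^{-3})$. By (11) and Lemma 9,

$$Ef(T)=\int\big\{f+\tfrac12r^{-2}\mathrm{tr}(\Sigma\,\partial^2f)\big\}\,d\Phi_\Omega+O_\prec(r^{-3}).$$

The integral equals $\int f\,d\Phi_{\Omega+r^{-2}\Sigma}+O(r^{-4})$, and (R3) allows us to replace $\Omega$ by $\Gamma$. No step, including the proof of Lemma 9, uses more than five derivatives of $f$. ■

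### 5.2 Proofs of Theorems in Section 2

#### 5.2.1 The Smoothed Bootstrap

Apply Theorem 10 to linear and quadratic $f$, first with $Q=P^\circ$ and then conditionally with $Q=P_n^*$. The centering $\theta_Q$ does not affect a variance. This proves Theorem 1(a), in the stronger form $\Gamma_n^*-\Gamma_n\prec n^{-1/2}$.

It remains to show that

$$\rho(F_n,\Phi_{\Gamma_n})\prec n^{-1/2}.\tag{20}$$

Indeed, part (b) then follows because a nonsingular normal law is locally Lipschitz in its variance, in total variation. In part (c), replacing $\Gamma_n^*$ by $\Gamma_n$ changes the statistic by at most $\lambda n^{-1/2}$ outside a negligible event, for some slow $\lambda$. So (c) follows from (20) and (12).

To pass from smooth functions to sets we use equivariance, in the spirit of the convolution theorem of Hájek (1970).

*Step 1: ties.* Choose $\delta_0$ so that $\Theta$ contains the ball of radius $2\delta_0$ about zero. Let $\mathcal M$ be the solution set of (4) when $\Theta$ is replaced by the ball of radius $\delta_0$. Let $T^-$ and $T^+$ be the coordinatewise infimum and supremum of $n^{1/2}\mathcal M$, and put $\Delta=\|T^+-T^-\|$.

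Outside a negligible event, $\mathcal M$ equals the original solution set and lies in the ball of radius $\delta_0/2$. In particular, $\|T-T^-\|\le\Delta$ there.

For each coordinate $j$ and each sign, select a solution whose rescaled $j$th coordinate is within $1/n$ of $T_j^\pm$ outside that event. The selection can be made measurably, because $G_n$ is constant on the faces of a finite hyperplane arrangement. By (19), the rescaled coordinate has mean $O_\prec(n^{-1/2})$ for every selection. Subtracting the two means and summing over $j$ gives

$$E\Delta\prec n^{-1/2}.\tag{21}$$

*Step 2: shifts.* For $\|t\|\le1$, replace each $V_i$ by $V_i-n^{-1/2}t\cdot X_i$. Outside the same negligible event, this changes $(T^-,\Delta)$ into $(T^-+t,\Delta)$.

Let $q_t$ be the square root of the density of a transformed observation, relative to $dv\,P^\circ(dw)$. The components of $\dot q=x\,\partial_v\sqrt\phi$ are orthogonal to $q_0$. Let $\mathcal J$ be their Gram matrix, and define the unit vector

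$$\bar q_t=(q_0+n^{-1/2}t\cdot\dot q)(1+t^\top\mathcal Jt/n)^{-1/2}.$$

Assumptions 2 and 4 give $\|q_t-\bar q_t\|_2\le c/n$. Consequently,

$$\|q_t^{\otimes n}-\bar q_t^{\otimes n}\|_2^2=2-2\langle q_t,\bar q_t\rangle^n\le c/n.$$

The map $t\mapsto\bar q_t^{\otimes n}$ is holomorphic for complex $\|t\|<2$. Its squared norm there is at most $(1+c/n)^n(1-c/n)^{-n}$. By Cauchy's estimates, each of its derivatives is bounded on the real unit ball, uniformly in $n$. Thus the probability of any event under the transformed law is within $cn^{-1/2}$ of a function of $t$ whose derivatives are bounded independently of $n$ and of the event.

Fix $k$. Let $\mathcal K$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $\eta=n^{-1/(2k)}$ and $\mathcal K_\eta=\eta^{-d}\mathcal K(\cdot/\eta)$. Taylor's formula gives, uniformly over Borel sets $\mathcal E$,

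$$P\{(T^-,\Delta)\in\mathcal E\}=\int\mathcal K_\eta(t)P\{(T^-+t,\Delta)\in\mathcal E\}\,dt+O(n^{-1/2}).\tag{22}$$

*Step 3: convex sets.* The function $f(x)=\int\mathcal K_\eta(t)\mathbf 1_C(x+t)\,dt$ has $j$th derivatives of size $O(\eta^{-j})$. Also, $\int f\,d\Phi_{\Gamma_n}=\Phi_{\Gamma_n}(C)+O(\eta^k)$. Applying (22), (21) and (19) in turn gives

$$P\{T^-\in C\}=\Phi_{\Gamma_n}(C)+O_\prec(\eta^{-5}n^{-1/2}).$$

If exactly one of $T$ and $T^-$ lies in $C$, then $\mathrm{dist}(T^-,\partial C)\le\Delta$, apart from a negligible event. The function $|\mathcal K|$ is dominated by a multiple of the normal density. Hence (22) and (12) give

$$P\{\mathrm{dist}(T^-,\partial C)\le\Delta\}\le c\eta^{-1}E\Delta+cn^{-1/2}.$$

Therefore $\rho(F_n,\Phi_{\Gamma_n})\prec n^{-1/2+5/(2k)}$. Since $k$ is arbitrary, (20) follows. ■

#### 5.2.2 The Ordinary Bootstrap

Take $Q=P^\circ$, and let $\hat E$ denote expectation given the data. Put

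$$\hat\gamma=\gamma-P_n\gamma,\quad\hat S=n^{-1/2}\sum\hat\gamma(\hat Z_i),\quad\bar S=S+\hat S,\quad\hat T=n^{1/2}\hat\theta_n.$$

Following Subbotin (2008), write the bootstrap criterion as $\hat L=\sum\hat L_k$, where the projections are still taken relative to $Q$. Extend $L_2$ and $\hat L_2$ to $\mathbb R^d$ by composing with $[\cdot]$. After enlarging $\Lambda$ if necessary, arguments outside the ball of radius $\Lambda$ contribute negligibly below.

*Step 1: local approximation.* The resampling counts are $O_\prec(1)$ and independent of the data. Conditionally on them, Lemma 4 applies to all sums over distinct original observations.

A sum of order $k$ in which exactly $j$ original indices are unrepeated has at most $(k-j)/2$ repeated ones. Fixing the repeated observations and applying Lemma 4 to the others bounds this sum by $O_\prec(n^{(k-j)/2}n^{j/2})$. Thus the $k$th Hoeffding term of the bootstrap version of $G_n$ is $O_\prec(n^{-k/2})$, and $\hat L_k\prec n^{-1/2}$ for $k\ge3$.

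The indicator in (3) vanishes when $z_1=z_2$. Hence the rounding bound still holds, and $\kappa(z,z)\prec\delta$ in (13). Repeated indices therefore contribute $O_\prec(n^{-1/2})$ to $\hat L_2$. The arguments of Section 5.1.2 now give $\hat T\prec1$, $\max\hat L-\hat L([\hat T])\prec n^{-1}$, and

$$\begin{gathered}\hat L(t)=t\cdot\bar S-\tfrac12\|t\|^2+\hat L_2(t)+O_\prec(n^{-1/2}),\\ \hat L_2(t)-\hat L_2(t')\prec n^{-1/4}(\|t-t'\|+r^{-1})^{1/2}.\end{gathered}\tag{23}$$

It follows that

$$\hat T-\bar S\prec r^{-1},\qquad\max\hat L=\tfrac12\|\bar S\|^2+\hat L_2(\bar S)+O_\prec(r^{-2}).$$

We next check (16) for $P_n$ and $\hat\gamma$. Its first line follows from (13) and Lemma 4. The kernels $\bar h_t$ and $\gamma(z_1)\bar h_t$ have first-order projections of size $O_\prec(n^{-1/2})$. Their $P_n^m$-means therefore differ from their $Q^m$-means by $O_\prec(n^{-1})$. Since $P_n\gamma$ and $P_n\hat\gamma\hat\gamma^\top-\Gamma$ are $O_\prec(n^{-1/2})$, the second line follows as well.

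Outside a negligible set of samples we can thus apply Lemma 8 conditionally, with $t_0=S$. Defining $g^\sharp$ with $\Gamma$ in place of $\Omega$, we get

$$\hat E[g(\hat S)(\hat T-\bar S)]=\hat E[g^\sharp(\hat S)\hat L_2(\bar S)]+O_\prec(n^{-1/3}).$$

*Step 2: removing the resampling noise.* Put $\eta=n^{-1/10}$ and

$$g_t(x)=g^\sharp(x)\,\eta^{-d}\omega((t-S-x)/\eta).$$

By (23), the last expectation is within $O_\prec(n^{-3/10})$ of

$$\int\hat E[g_t(\hat S)\hat L_2(t)]\,dt=n\tbinom m2\int\hat E[g_t(\hat S)\kappa_t(\hat Z_1,\hat Z_2)]\,dt,\qquad\kappa_t=\pi_2\bar h_{[t]}.$$

Let $\hat S^-$ be $\hat S$ without its first two summands, so that it is conditionally independent of $\hat Z_1,\hat Z_2$. Expand $g_t$ to first order around $\hat S^-$. For $x\prec1$,

$$\int\sup_{\|x'-x\|\le\eta}\|\partial^jg_t(x')\|\,dt\prec\eta^{-j}.$$

As in Step 1,

$$n\tbinom m2P_n^2\kappa_t=L_2(t)+O_\prec(n^{-1/2}),\qquad P_n^2[\hat\gamma(z_1)\kappa_t]\prec n^{-1},\qquad P_n^2|\kappa_t|\prec n^{-1/2}.$$

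The linear term and the remainder therefore contribute $O_\prec(\eta^{-1}n^{-1/2})$ and $O_\prec(\eta^{-2}n^{-1/2})$.

The leading term is $\int\hat E[g_t(\hat S^-)]L_2(t)\,dt$, up to $O_\prec(n^{-1/2})$. By (11), replacing the law of $\hat S^-$ by $\Phi_\Gamma$ costs $O_\prec(\eta^{-3}n^{-3/4})$. By Lemma 7(a), undoing the smoothing costs $O_\prec(n^{-3/10})$. Hence

$$\hat E[g(\hat S)(\hat T-\bar S)]=\int g^\sharp(x)L_2(S+x)\,\Phi_\Gamma(dx)+O_\prec(n^{-3/10}).\tag{24}$$

In particular, the left side is $O_\prec(n^{-1/4})$.

*Step 3: the bootstrap distribution.* We have $\hat T-T=\hat S+(\hat T-\bar S)-R/r$. For $f(x)=\arctan x_j$, a Taylor expansion, (11) and (24) give

$$\int f\,d(\hat F_n-\Phi_\Gamma)=-r^{-1}R_j\int\partial_jf\,d\Phi_\Gamma+O_\prec(n^{-1/4}).$$

The left side is at most $\pi\rho(\hat F_n,\Phi_\Gamma)$ in absolute value. Hence

$$r\rho(\hat F_n,\Phi_\Gamma)\ge\|R\|/c-o_p(1).$$

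Now $R\to^dR_\infty$, which is almost surely nonzero. Also $\rho(F_n,\Phi_\Gamma)=O(r^{-2})$ by (20). This proves Theorem 2(a).

*Step 4: the bootstrap variance.* Taking $g$ to be constant or linear in (24) gives

$$n^{1/4}(\hat\Gamma_n-\Gamma)=\int M(x)B_n(S+x)\,\Phi_\Gamma(dx)+o_p(1),\qquad B_n(t)=r^{-1/2}D(r[t]).\tag{25}$$

Let $\xi\sim\Phi_\Gamma$ be independent of $B$. By Lemma 13 below, $(S,B_n(t_1),\dots,B_n(t_q))$ is a sum of martingale differences of size $O_\prec(n^{-1/2})$. Their summed conditional covariances converge in probability to the covariance of $(\xi,B(t_1),\dots,B(t_q))$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives convergence to this vector. Lemma 13 also gives, uniformly,

$$E(B_n(t)-B_n(t'))^2=N([t]-[t'])+o(1).$$

Substitute $t=S+x$ in (25). For bounded $S$, the weight multiplying $B_n(t)$ is dominated by a fixed Gaussian function. We can thus replace $B_n$, and likewise $B$, by a step function on a large ball, with an arbitrarily small asymptotic error in $L^1$. So (25) converges in law to $\int M(x)B(\xi+x)\,\Phi_\Gamma(dx)$. Since $\int M\,d\Phi_\Gamma=0$ and $B$ has stationary increments, this proves (10).

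The trace of the limit is $\int B\,d\nu$, where $d\nu=2(x^\top\Gamma^{-1}x-d)\,d\Phi_\Gamma$. Its variance is $-\frac12\iint N(x-x')\,d\nu\,d\nu$. For every $u\ne0$,

$$-\tfrac12\iint|u\cdot(x-x')|\,d\nu\,d\nu=\int\nu\{x:u\cdot x\le s\}^2\,ds>0.$$

The inequality holds because the conditional mean of $x^\top\Gamma^{-1}x-d$ given $u\cdot x$ is $(u\cdot x)^2/(u^\top\Gamma u)-1$. By (5), $N$ is a nonzero mixture of the functions $|u\cdot x|$, so the variance is positive.

Finally, near $\Gamma$ the distance $\rho(\Phi_{\Gamma'},\Phi_\Gamma)$ lies between two positive multiples of $\|\Gamma'-\Gamma\|$. Since $\rho(F_n,\Phi_\Gamma)=o(n^{-1/4})$, Theorem 2(b) follows. ■

#### 5.2.3 The Minimax Bound

We use Le Cam's two-point method, in the original coordinates. Under $P_\varsigma$ the population criterion is $\mu(\theta/\varsigma)$. For $\varsigma$ near one, Assumptions 1–4 therefore hold with parameter $\varsigma\theta_0$ and variance $\varsigma^2\Gamma$. By (20), $\rho(F_{n,1},F_{n,1+\delta})$ stays above some $c_1>0$.

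The Fisher information condition bounds the Hellinger distance between $P_\varsigma$ and $P_{\varsigma'}$ by $c|\varsigma-\varsigma'|$. Divide $[1,1+\delta]$ into $k=\lceil c_2n^{1/2}\rceil$ equal parts. For large $c_2$, the sample laws at adjacent division points are within $1/2$ in total variation.

By the triangle inequality, some adjacent pair has sampling distributions at $\rho$-distance at least $c_1/k$. The events that $\tilde F$ is at distance less than $c_1/(2k)$ from each of the two targets are disjoint. Their probabilities under the respective laws sum to at most $3/2$. This proves the lower bound.

Dividing $V$ by $\varsigma$ turns the problem under $P_\varsigma$ into the problem under $P$, with parameter set $\Theta/\varsigma$ and bandwidth $b/\varsigma$. The proof of Theorem 1 depends on $\Theta$ only through $\mathbb B$, $\delta_0$ and the quadratic decay of $\mu$. These can be chosen the same for all $\varsigma$ near one, which gives the uniformity. ■

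### 5.3 Bounds on Oscillations of the Degenerate U-Process

Here we prove Lemma 9. We first show that a small independent drift can be added to $rS$ at little cost. Averaging over this drift makes the quantities of interest smooth enough for $D$ to be replaced by $B$.

#### 5.3.1 The Limit Field and Stability of Maximizers

Since $N$ is a mixture of the functions $|u\cdot x|$, the field $B$ exists. It has stationary increments, and $B(c\,\cdot)$ has the law of $c^{1/2}B$. By Kolmogorov's criterion, its Hölder norm of order $1/3$ on the unit ball has all moments. Scaling over dyadic balls then shows that

$$\psi_B(y)=\max_u\{B(u)-\tfrac12\|u-y\|^2\}$$

is attained, and that the maximizers for $\|y\|\le3$ lie in a ball whose radius has all moments.

By convexity, the maximizer is unique for almost every $y$. By stationarity, it is then almost surely unique for each $y$. Moreover, $\nabla\psi_B(y)$ has the law of $R_\infty$, and $E\psi_B(y)=\psi_\infty$.

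Differentiating $\mu$ gives

$$u^\top Au=\tfrac12E\big[\tilde a\,(u\cdot(X_1-X_2))^2p'(0|W_1,W_2)\big].$$

Since $p\ge0$, its derivative vanishes wherever $p$ does. Thus $N(u)=0$ would force $u^\top Au=0$, so $N(u)>0$ for $u\ne0$. Along any line through zero, $B$ is therefore a nondegenerate Brownian motion. It exceeds $\|u\|^2/2$ at points arbitrarily near zero, so $R_\infty\ne0$ almost surely.

**Lemma 11** *Let $\psi$ have the form (15), for any function $D$ on any subset of $\mathbb R^d$. Suppose that $\psi$ is $K$-Lipschitz, $K\ge1$, within distance $3$ of $y$. For $\eta\le1/(2\sqrt d)$, let $\Xi(s)$ be the supremum of*

$$\|u-y-s-\nabla\psi(y+s)\|$$

*over all $u$ that attain $\psi(y')$ up to $\eta^2$ for some $y'$ within $\eta$ of $y+s$. Then $\int\Xi\,\omega_0\le cK\eta$ for any fixed smooth density $\omega_0$ supported in the ball of radius $2$.*

**Proof.** Put $\Psi=\psi+\|\cdot\|^2/2$, $x=y+s$ and $q=u-\nabla\Psi(x)$. The function

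$$\tilde\Psi(z)=\Psi(x+z)-\Psi(x)-\nabla\Psi(x)\cdot z$$

is convex and nonnegative. The condition on $u$ gives $\Psi(z)\ge\Psi(y')+u\cdot(z-y')-\eta^2$ for all $z$. Hence

$$\tilde\Psi(y'-x+\eta q/\|q\|)\ge\eta\|q\|-\eta^2.$$

The argument on the left lies in the convex hull of the points $\pm z_j$, where $z_j$ is $2\sqrt d\,\eta$ times the $j$th basis vector. Therefore

$$\eta\,\Xi(s)\le c\eta^2+\sum_j\{\psi(x+z_j)+\psi(x-z_j)-2\psi(x)\}.$$

Integrate against $\omega_0$, subtract $\psi(y)$ from $\psi$, and move the second differences onto $\omega_0$. The result is at most $cK\eta^2$. ■

#### 5.3.2 Adding an Independent Drift

**Lemma 12** *Let $s_1\sim\omega$ be independent of the sample, and put $\bar y=rS+s_1$. For test functions $f$ and $g$,*

$$\begin{aligned}E[g(S)f(R)]&=E\Big[g(\bar y/r)\int f(\nabla\psi(\bar y+s))\,\omega(s)\,ds\Big]+O_\prec(r^{-1}),\\E[g(S)\psi(rS)]&=E\Big[g(\bar y/r)\int\psi(\bar y+s)\,\omega(s)\,ds\Big]+O_\prec(r^{-1}).\end{aligned}$$

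**Proof.** Let $s_0=s_1+s_2$, where $s_2$ is another independent draw from $\omega$. Put $\ell=\Omega^{-1}\gamma$, and take a slow $\lambda_1\ge\sup\|\ell\|$. Given $s_0$, replace each $Z_i$ independently, with probability $2\lambda_1r^{-4}$, by a draw from $(1+s_0\cdot\ell/(2\lambda_1))Q$. The resulting observations $\tilde Z_i$ are conditionally i.i.d. with law $(1+r^{-4}s_0\cdot\ell)Q$. A tilde marks a statistic evaluated on this sample, with projections still taken relative to $Q$.

Let $\mathcal L$ be the density of the unconditional law of the new sample relative to $Q^n$. With $s_0'$ an independent copy of $s_0$,

$$E(\mathcal L-1)^2=E(1+r^{-8}s_0^\top\Omega^{-1}s_0')^n-1=O(r^{-4}),$$

because the linear term has mean zero. Thus a statistic that is $O_\prec(\alpha)$ remains so on the new sample, and its mean changes by $O_\prec(r^{-2}\alpha)$. In particular, Lemma 7 holds for the new sample, and both left sides of the lemma may be evaluated on it.

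Given $s_0$, the vector $r\tilde S-rS=r^{-2}\sum(\gamma(\tilde Z_i)-\gamma(Z_i))$ has mean $s_0$. Lemma 4 gives

$$r\tilde S=rS+s_0+O_\prec(r^{-1}).\tag{26}$$

Next fix $u,u'\in\mathcal U$. Put $l=1+\|u-u'\|\prec r$, $\delta=r^{-4}l$ and $\kappa=\pi_2(\bar h_{u/r}-\bar h_{u'/r})$. Regard $\kappa(\tilde z,\tilde z')-\kappa(z,z')$ as a kernel in the conditionally i.i.d. pairs $(Z_i,\tilde Z_i)$. By degeneracy and (13):

- its mean is $O_\prec(r^{-8}\delta)$;
- its first projection is $O_\prec(r^{-4}\delta)$;
- its second moment is $O_\prec(r^{-4}\delta)$, since it vanishes unless a replacement occurs;
- its second moment given one pair is $O_\prec(\delta)$.

By Lemma 4, its sum over pairs is

$$O_\prec\big(n^2r^{-8}\delta+n^{3/2}r^{-4}\delta+nr^{-2}\delta^{1/2}+(n\delta)^{1/2}+1\big)=O_\prec(r^2l^{1/2}).$$

The normalization of $D$ is of order $r^{-4}$, so

$$(\tilde D-D)(u)-(\tilde D-D)(u')\prec r^{-2}(1+\|u-u'\|)^{1/2}.\tag{27}$$

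By Lemma 7 and (27), the point $r[\tilde T]$ attains $\psi(r\tilde S)$, the maximum for the *original* process $D$, up to $O_\prec(r^{-2})$. The variable $s_0$ is independent of $(S,D)$. Apply Lemma 11 with $y=rS$, $\omega_0=\omega*\omega$, and $\eta$ a slow multiple of $r^{-1}$. In view of (26), this gives

$$E\|\tilde R-\nabla\psi(rS+s_0)\|\prec r^{-1}.$$

From (26) and (27) we also have

$$\tilde\psi(r\tilde S)-\psi(rS+s_0)\prec r^{-1},\qquad g(\tilde S)-g(S+s_0/r)\prec r^{-2}.$$

This proves both formulas with $g((\bar y+s)/r)$ inside the integral in place of $g(\bar y/r)$.

In the first formula these two factors differ by $O_\prec(r^{-1})$, which suffices. In the second, write $\psi(\bar y+s)=\psi(\bar y)+O_\prec(1)$. By symmetry of $\omega$, the difference of the two factors integrates to $O_\prec(r^{-2})$. Since $\psi(\bar y)\prec r^{1/2}$, the error is again $O_\prec(r^{-1})$. ■

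#### 5.3.3 Gaussian Replacement

Write $D=\sum_kD_k$, where

$$D_k(u)=\frac{m(m-1)r^2}{n-1}\sum_{j<k}\pi_2\bar h_{u/r}(Z_k,Z_j).$$

Let $E_k$ integrate over $Z_k$, and put $\varkappa_k=(k-1)/\binom n2$. Then $E_kD_k=0$ and $\sum_k\varkappa_k=1$.

**Lemma 13** *For $u,u'\in\mathcal U$ and $l=1+\|u-u'\|$,*

$$D_k(u)-D_k(u')\prec r^{-3}l^{1/2},\qquad E_k[\gamma(Z_k)D_k(u)]\prec r^{-4},$$

$$E_k(D_k(u)-D_k(u'))^2=\varkappa_kN(u-u')+O_\prec(r^{-8}l^{3/2}).$$

**Proof.** Define $\delta$ and $\kappa$ as in the preceding proof. The first bound is Lemma 4 applied conditionally on $Z_k$. The second expression is $O(r^{-4})$ times a sum of independent centered terms of size $O_\prec(n^{-1/2})$.

The conditional variance equals

$$\frac{m^2(m-1)^2r^4}{(n-1)^2}\sum_{i,j<k}\kappa^{(2)}(Z_i,Z_j),\qquad\kappa^{(2)}(z,z')=Q[\kappa(\cdot,z)\kappa(\cdot,z')].$$

The kernel $\kappa^{(2)}$ is degenerate. By (13), $\sup|\kappa^{(2)}|\prec\delta$ and $\sup_zQ|\kappa^{(2)}(z,\cdot)|\prec\delta^2$. Lemma 4 bounds the off-diagonal sum by $O_\prec(n\delta^{3/2}+\delta)=O_\prec(l^{3/2})$.

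The diagonal sum is $(k-1)Q^2\kappa^2+O_\prec(n^{1/2}\delta)$. The quantity $Q^2\kappa^2$ differs from the second moment appearing in (R4) by $O_\prec(\delta^2)$. Applying (R4) finishes the proof. ■

The next lemma is a Lindeberg argument for nonlinear functionals, as in Chatterjee (2006). Following Bolthausen (1982), the summands already replaced supply extra smoothing. The norm $\|\cdot\|_1$ of an array is the sum of the absolute values of its entries.

**Lemma 14** *Let $K$ be slow. For $\|y\|\le r\Lambda/2$, let $H_y(q)$ be measurable in $y$ and a smooth function of the values $q(u)$, for $u\in\mathcal U$ with $\|u-y\|\le K$. Put $H_y=0$ for other $y$. Suppose that $\sum_u\partial H_y/\partial q(u)$ does not depend on $q$, and that, uniformly in $y$ and $q$,*

$$H_y(0)\prec1,\qquad\|\partial_q^jH_y\|_1\prec r^{j-1},\quad j=1,2,3.$$

*If $\xi\sim\Phi_\Omega$, $s_1\sim\omega$, $B$ and the sample are independent, then*

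$$EH_{rS+s_1}(D)-EH_{r\xi+s_1}(B)\prec r^{-1}.$$

**Proof.** Take independent copies $\xi_k$ and $B_k$ of $\xi$ and $B$. Replace $(r^{-2}\gamma(Z_k),D_k)$ by $(r^{-2}\xi_k,\varkappa_k^{1/2}B_k)$, in the order $k=n,\dots,1$.

Let $\omega_k$ be the density of $s_1+r^{-2}\sum_{i>k}\xi_i$. Its $j$th derivatives have $L^1$ norms at most $c\sigma_k^{-j}$, where $\sigma_k=\max\{1,r^{-2}(n-k)^{1/2}\}$. At step $k$ we compare two increments of

$$\Upsilon_k(x,q)=\int\omega_k(y-x)H_y(q)\,dy$$

from the common point

$$x=r^{-2}\sum_{i<k}\gamma(Z_i),\qquad q=\sum_{i<k}D_i+\sum_{i>k}\varkappa_i^{1/2}B_i.$$

This point is independent of $(Z_k,\xi_k,B_k)$, and $\max|q|\prec r^{1/2}$.

Expand both increments to second order, placing the $x$-derivatives on $\omega_k$. The linear terms have mean zero, and the terms quadratic in $x$ have equal means.

The second and third $q$-derivatives of $H_y$ annihilate constants. In those terms we may therefore subtract from $D_k$ and $B_k$ their values at a lattice point near $y$, and use Lemma 13 with $l\prec1$. In all other terms we use it with $l\prec r$. By polarization, the remaining quadratic terms differ in mean by

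$$O_\prec(r\cdot r^{-8}+\sigma_k^{-1}r^{-6}).$$

The cubic remainders, with three, two, one and no $x$-derivatives respectively, are

$$O_\prec(\sigma_k^{-3}r^{-11/2}+\sigma_k^{-2}r^{-13/2}+\sigma_k^{-1}r^{-7}+r^{-7}).$$

Finally, $n=r^6$, $\sum\sigma_k^{-1}\prec r^5$, and $\sum\sigma_k^{-3}\le\sum\sigma_k^{-2}\prec r^4$. Summing over $k$ gives $O_\prec(r^{-1})$. ■

#### 5.3.4 Proof of Lemma 9

We smooth the maximum by the log-sum-exp function, as in Chernozhukov, Chetverikov and Kato (2013). For $\|y\|\le r\Lambda/2$ and $\|s\|\le1$, put

$$\psi^\beta(s)=\frac1\beta\log\sum_{u\in\mathcal U,\ \|u-y\|\le K}\exp\beta\{q(u)-\tfrac12\|u-y-s\|^2\}.$$

Let $\psi^\infty$ be the corresponding maximum. Then $0\le\psi^\beta-\psi^\infty\le c\beta^{-1}\log n$.

Let $p_u$ be the normalized weights in the sum, and let $\bar u=\sum p_uu$. With $\nabla$ denoting differentiation in $s$,

$$\nabla\psi^\beta=\bar u-y-s,\qquad\nabla^2\psi^\beta+I=\beta\sum_up_u(u-\bar u)(u-\bar u)^\top.$$

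The last matrix is positive semidefinite. Denote its trace by $\vartheta(s)$. Since $\|\nabla\psi^\beta\|\le K+1$, integration by parts gives, uniformly in $\beta$ and $q$,

$$\int\omega\vartheta\le cK,\qquad\text{and hence}\qquad\int|\nabla_i(\omega\nabla_j\psi^\beta)|\le cK.\tag{28}$$

Consequently, every Lipschitz function $\varphi$ satisfies

$$\Big|\int\omega\,\nabla_i\varphi\,\nabla_j\psi^\beta\Big|\le cK\sup_{\|s\|\le1}|\varphi|.\tag{29}$$

By dominated convergence, (29) also holds for $\beta=\infty$.

Consider the functionals

$$H^{1,\beta}=\int\omega\psi^\beta,\qquad H^{2,\beta}=\int\omega\,\nabla_i\psi^\beta\,\nabla_j\psi^\beta.$$

Each differs from its value at $\beta=\infty$ by $O_\prec(\beta^{-1})$. For $H^{2,\beta}$, this follows from (29) with $\varphi=\psi^\beta-\psi^\infty$.

We claim that both satisfy $\|\partial_q^kH\|_1\prec\beta^{k-1}$ for $k=1,2,3$. The identity $\partial p_u/\partial q(u')=\beta p_u(\mathbf 1\{u=u'\}-p_{u'})$ gives $\|\partial_q^k\psi^\beta\|_1\le c\beta^{k-1}$, which settles $H^{1,\beta}$. Also $\partial\bar u/\partial q(u)=\beta p_u(u-\bar u)$. Therefore, for $k=1,2$,

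$$\|\partial_q^k\nabla\psi^\beta\|_1\le c\beta^k\sum_up_u\|u-\bar u\|\le c\beta^{k-1/2}\vartheta^{1/2}.\tag{30}$$

Apply Leibniz's rule to $H^{2,\beta}$. If all $k$ derivatives fall on one factor, integrate by parts in $s$ and use (28). If both factors are differentiated, (30) bounds the integrand by $c\beta^{k-1}\omega\vartheta$, and (28) applies again. This proves the claim.

Take $\beta=r$. Adding a constant to $q$ adds that constant to $H^{1,\beta}$ and leaves $H^{2,\beta}$ unchanged. So Lemma 14 applies to $g(y/r)H^{1,\beta}$ and $g(y/r)H^{2,\beta}$. Its conclusion then holds for $\beta=\infty$ too, with error $O_\prec(r^{-1})$.

Choose $K$ so that, outside negligible events, the maximizers defining $\psi(y+s)$ and $\psi_B(y+s)$ for $\|s\|\le3$ are within $K-1$ of $y$. For $D$ this is possible simultaneously in $y$, by Lemma 7. For $B$ it is needed only for each fixed $y$, because $r\xi+s_1$ is independent of $B$.

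For $q=D$ we then have $\psi^\infty(s)=\psi(y+s)$. By Lemma 12, the two expectations are $E[g(S)\psi(rS)]$ and $E[g(S)R_iR_j]$, up to $O_\prec(r^{-1})$.

For $q=B$, the mesh of $\mathcal U$ is $r^{-11}$. By Hölder continuity, the lattice maximizer attains $\psi_B(y+s)$ up to $r^{-2}$ outside a negligible event. Lemma 11 allows us to replace $\psi^\infty$ and its gradient by $\psi_B(y+\cdot)$ and its gradient, at a cost of $O_\prec(r^{-1})$. By Section 5.3.1, the expectations given $y$ are then $g(y/r)\psi_\infty$ and $g(y/r)\Sigma_{ij}$. Averaging over $y=r\xi+s_1$ proves the two formulas of Lemma 9.

For convergence in law, let $f$ be bounded with bounded derivatives, and take $\beta=r^{1/2}$. Since $\|\partial_q^k\nabla\psi^\beta\|_1\le cK\beta^k$, Lemma 14 applies to $\beta^{-1}\int\omega f(\nabla\psi^\beta)$. By (29), $\int\omega\|\nabla\psi^\beta-\nabla\psi^\infty\|^2\prec\beta^{-1}$. The same identifications as above give

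$$Ef(R)-Ef(R_\infty)\prec\beta r^{-1}+\beta^{-1/2}.$$

Hence $R\to^dR_\infty$. ■

### 5.4 Regularity of the Smoothed Empirical Law

Here we prove Lemma 6. Write $P$ for $P^\circ$, $P^*$ for $P_n^*$, and $\chi_b=b^{-1}\chi(\cdot/b)$. The law $P^*$ is carried by the points $(W_i,V_i+be)$, with $e$ in a bounded interval containing the support of $\chi$.

Let $\phi_b=\phi*\chi_b$. Assumption 4 implies that $\int|\partial_v^2\phi|\,dv$ is bounded. By the symmetry of $\chi$ and Assumption 3, uniformly in $w$,

$$\sup_v|\phi_b-\phi|+\sup_v|\partial_v(\phi_b-\phi)|+\int|\phi_b-\phi|\,dv\le cb^2\le cn^{-1/2}.\tag{31}$$

*Step 1: two kernel estimates.* For $k=1,2$ and nonrandom weights with $\sup|\alpha|\prec1$, define

$$\mathcal S_k(Q)=\partial_\iota^kQ[\alpha(w)\mathbf 1\{I_\theta(z)<\iota\}],\qquad\mathcal D_k(Q)=\partial_\iota^k\big|_{\iota=0}Q^2[\alpha\,\mathbf 1\{I_\theta(z_2)-I_\theta(z_1)<\iota\}].$$

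In $\mathcal D_k$ the weight depends on $(w_1,w_2)$ and vanishes when $w_1=w_2$. For $k=1$ it may also depend on one of $v_1,v_2$, say $v_1$. Under $P$, all these quantities are $O_\prec(1)$. We claim that

$$\mathcal S_1(P^*)-\mathcal S_1(P)\prec n^{-1/3},\qquad\mathcal S_2(P^*)\prec1,\qquad\mathcal D_k(P^*)-\mathcal D_k(P)\prec n^{-1/2}.\tag{32}$$

First,

$$\mathcal S_k(P^*)=n^{-1}\sum_i\alpha(W_i)\chi_b^{(k-1)}(\iota-I_\theta(Z_i)).$$

Its bias is $O_\prec(b^2)$ by (31). Its fluctuation is $O_\prec((nb^{2k-1})^{-1/2})$ by Lemma 4.

Second, $\mathcal D_k(P^*)=n^{-2}\sum_{i\ne j}H(Z_i,Z_j)$, where

$$H(z_1,z_2)=\int\alpha(w_1,v_1+be,w_2)\,\chi_b^{(k-1)}\big(I_\theta(z_1)+be-I_\theta(z_2)\big)\chi(e)\,de.$$

By (31), its bias is $O_\prec(b^2+n^{-1})$. The kernel $H$ is $O_\prec(b^{-k})$ and vanishes unless the two indices are within $cb$ of each other. Its integral over either argument is $O_\prec(1)$; for $k=2$, integrate by parts in $v$. Lemma 4 therefore bounds the fluctuation by

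$$O_\prec(n^{-1/2}+n^{-1}b^{1/2-k}+n^{-2}b^{-k}).$$

Since $b\ge c^{-1}n^{-1/3}$, this proves (32).

*Step 2: additional arguments.* We need (32) when $\alpha$ or $\iota$ also depends on a fixed number of further arguments. Each is either integrated against $Q$ or set equal to a point $(W_i,V_i+be)$.

Fix these arguments and condition on the observations involved. Deleting those observations from the sums changes $\mathcal S_k$ by $O_\prec(n^{-1}b^{-k})$ and $\mathcal D_k$ by $O_\prec(n^{-1}b^{1-k})$. Both changes are admissible in (32), and Step 1 applies to the remaining observations.

Integration against $P^*$ preserves the bounds, by Minkowski's inequality. We may then replace $P^*$ by $P$ in the outer integral of the bounded nonrandom function $\mathcal S_k(P)$ or $\mathcal D_k(P)$. By Lemma 4 and the $L^1$ bound in (31), this costs $O_\prec(n^{-1/2})$.

Where uniformity is needed below, it is over $\theta\in\mathbb B$, the index $i$, the number $e$ and a unit direction. The quantities concerned are Lipschitz in the continuous parameters, with constants polynomial in $n$. A net of polynomial size therefore makes the bounds uniform.

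*Step 3: (R1)–(R3).* The density of $I_\theta$ under $P^*$ is $\mathcal S_1(P^*)$ with $\alpha=1$. It vanishes away from the indices of the carrying points. This gives (R1).

A $k$th derivative in $\theta$ multiplies the weight $a$ by $k$ components of $x_1-x_2$. Thus the entries of $\partial^k\mu_Q$ are of type $\mathcal D_k$. The entries of $\partial^k\tau_{Q,\theta}(z)$ are sums of terms of type $\mathcal S_k$, when $z$ occupies one of the first two places in (3), and of type $\mathcal D_k$ otherwise. So (32) gives (R2) and the first part of (R3).

Put $g=\partial\tau_{P,0}$ and $g^*=\partial\tau_{P^*,0}$. By (32), $\sup\|g^*-g\|\prec n^{-1/3}$. Therefore

$$P^*[g^*g^{*\top}]=P^*[g\,g^{*\top}]+P^*[g^*g^\top]-P^*[gg^\top]+O_\prec(n^{-2/3}).$$

The first two terms on the right are sums of terms of type $\mathcal D_1$, with a component of $g$ included in the weight. Each of the three terms is thus $P[gg^\top]+O_\prec(n^{-1/2})$. This gives $\Omega-\Gamma\prec n^{-1/2}$.

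*Step 4: (R4).* Let $\delta=\|\theta-\theta'\|$, and define $\tilde a_Q$ like $\tilde a$, with $Q$ in place of $P$. By (R1), $Q^2$-almost everywhere,

$$m(m-1)Q^{m-2}(h_\theta-h_{\theta'})=\tilde a_Q\big(\mathbf 1\{I_\theta(z_1)>I_\theta(z_2)\}-\mathbf 1\{I_{\theta'}(z_1)>I_{\theta'}(z_2)\}\big)+O_\prec(\delta).$$

The remainder collects the permutations in which one of the first two places of (3) is integrated out. Half the second moment of this expression is

$$\frac\delta2\int_0^1\mathcal D_1(Q)\big|_{\theta'+s(\theta-\theta')}\,ds+O_\prec(\delta^2),$$

where the weight is $\alpha=\tilde a_Q^2\,|(\theta-\theta')\cdot(x_1-x_2)|/\delta$.

The factor $\tilde a_Q^2$ is an integral over $2(m-2)$ additional arguments. By Step 2, replacing $P^*$ by $P$ therefore costs $O_\prec(\delta n^{-1/2})$. Under $P$, the function $\mathcal D_1$ is Lipschitz in $\theta$. Its value at zero is $2N(\theta-\theta')/\delta$, up to the negligible effect of truncation. This proves (R4).

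For $P^\circ$ itself, the same representations give (R1)–(R4) directly from Assumptions 2 and 3. For $P^*$, all the constants obtained are $O_\prec(1)$, so one slow sequence bounds them outside a negligible event. ■
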